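\documentclass[aps,onecolumn,a4paper,11pt,tightenlines,nofootinbib,notitlepage]{revtex4-1}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\rep}{\mathrm{rep}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
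\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Reach of Exchangeable Noise:\\
Rate and Blocklength at the Threshold of the Hybrid Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the hybrid binary wiretap channel, Bob has a binary symmetric channel and
Eve holds one of two pure states. Hayashi and Salek found numerically that
exchangeable sender noise improves on noisy repetition at three and four
uses, and asked about larger blocks. We determine the reach of such
preprocessing near the boundary at which Eve can simulate Bob. Let
$1+\delta$ be the ratio of Eve's estimation variance to Bob's, and assume
$0<\delta\le1/4$. Up to factors polynomial in the distance to the boundary,
the first blocklength with positive private information is
$\exp[\pi^2/(2\sqrt\delta)]$. The converse holds for every encoder. It is
matched by an explicit repetition code whose flip probability is drawn
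privately at random. Exchangeable encoders are thus nearly optimal in
blocklength, but their rates are doubly exponentially small. Their best rate
$R$ over all blocklengths satisfies
$\log(1/R)=\exp[\pi^2/(2\sqrt\delta)]$, up to factors of the same kind. On
the parameter line of Tikku, Berta and Renes, the optimal $n$-use noise
threshold lies $(1+o(1))\pi^4/(64\sqrt2\log^2n)$ below $(2-\sqrt2)/4$. Both
converses follow from one comparison: at any blocklength, Eve can match every
statistic of Bob's whose polynomial degree is below an explicit bound.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

The private capacity of a wiretap channel is the limit of $C^{(n)}/n$, where
$C^{(n)}$ is the largest value of $I(V;B^n)-I(V;E^n)$ over randomized
encoders $P_{VX^n}$ \cite{Devetak,CWY}. One use suffices when both receivers
are classical \cite{CK}. Tikku, Berta and Renes showed that it does not
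suffice for the \emph{hybrid binary channel}, which has a binary symmetric
channel to Bob and a binary pure-state channel to Eve \cite{TBR}. On their
parameter line, Bob's crossover probability is $p$ and Eve's states have
overlap $1-2p$. The single-use private information vanishes at
$p\approx0.1241$. Noisy repetition codes, developed for the BB84 protocol,
keep a positive rate up to $p\approx0.129$ with blocks of several hundred
bits \cite{SRS,KR}. From $p_*=(2-\sqrt2)/4\approx0.14645$ onward, Eve can
simulate Bob. The interval in between was left open in \cite{TBR}.

Hayashi and Salek placed noisy repetition in a larger covariant family, in
which the input is the group product of an outer variable and independent
noise \cite{HS}. At three and four uses, the best encoders they found combine
a repeated bit with \emph{exchangeable} noise, whose distribution is
invariant under permutations of the block. These encoders exceed their
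numerical estimate of the noisy-repetition benchmark. An iterative method for
optimizing the family is given in \cite{SH}. The behavior of correlated noise
in longer blocks is posed as a question in \cite{HS}. We ask how much rate
exchangeable noise can give, and whether some other encoder could reach the
same noise level with much shorter blocks.

Related questions have been studied for channels with quantum inputs. There
the number of uses needed to detect the quantum capacity, or to attain the
private capacity, can be unbounded \cite{CEMOPS,ES}. Permutation-invariant
inputs improve the thresholds of Pauli channels \cite{AKLLSSS}, although full
permutation symmetry limits the rate of long codes \cite{BLS}. The closest
recent result is due to Ahmed et al.\ \cite{ABLLLSS}. Using a Gaussian limit,
they prove that the Pauli channel with independent bit and phase flips has
positive quantum capacity for all $p<p_*$. The hybrid channel is the
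restriction of that channel to basis inputs \cite{TBR}, so their entangled
codes are not available here. For the hybrid channel below $p_*$, we know of
no earlier converse that forces $C^{(n)}=0$ for large $n$.

We answer both questions near the boundary at which Eve can simulate Bob. Let
$\delta>0$ be the relative excess of Eve's estimation variance over Bob's,
and let $\gamma$ be the corresponding additive gap, both defined in
\eqref{eq:delta}. Let $N$ be the least $n$ with $C^{(n)}>0$. Let $R^{\ex}$ be
the supremum of the rates of exchangeable encoders over all blocklengths. For
$\delta\le1/4$ we prove
\begin{equation}
\log N=\frac{\pi^2}{2\sqrt\delta}+O\Bigl(\log\frac1\gamma\Bigr),\qquad
\log\log\frac1{R^{\ex}}=\frac{\pi^2}{2\sqrt\delta}+O\Bigl(\log\frac1\gamma\Bigr),
\label{eq:intro_formula}
\end{equation}
with absolute constants. The lower bound on $N$ allows arbitrary encoders.
Both estimates are attained by a repeated bit with exchangeable noise, the
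form found numerically in \cite{HS}. In particular, this form gives a
positive rate arbitrarily close to $p_*$. The second estimate concerns
exchangeable encoders only and is not an upper bound on the capacity.

For the converses, we construct observables for Eve that have the same
conditional means as a given statistic of Bob's and, on average, no larger
second moment. Zhu and Wang used comparisons of this kind to prove that a
private capacity vanishes \cite{ZW}, and Hirche related them to the Hessian of
the entropy and to the less-noisy orders \cite{Hirche}. Their comparisons
hold at every blocklength, which is impossible for a channel of positive
capacity. Ours changes one site at a time and incurs a small loss. An
uncertainty inequality makes the loss exponentially small in $1/\sqrt\delta$,
and an averaging argument charges it to the degree of the statistic rather
than to the blocklength. The rate bound follows because symmetric statistics
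have exponentially accurate approximations of low degree, once a small
fraction of the sites is used to estimate the Hamming weight.

For achievability, we compare the two receivers' uncertainty about one bit.
This strategy, with rapidly growing input weights, is also used in
\cite{ABLLLSS}. We bound Eve's error by a finite-range variant of Hardy's
uncertainty principle \cite{Hardy}, proved with an explicit analytic disc in
the manner of \cite{Poletsky}. This gives a bound at finite $n$ without
passing to a Gaussian limit.

Section~\ref{sec:setting} describes the channel and the encoders.
Sections~\ref{sec:converse} and~\ref{sec:rate} prove the converses for
blocklength and rate, and Section~\ref{sec:witness} gives the construction.
Section~\ref{sec:examples} specializes the results to the line of \cite{TBR}
and to phase-shift keying.

\section{The hybrid channel and its finite-use private information}\label{sec:setting}

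\subsection{Notation}

Logarithms are natural. Bits take values in $\{\pm1\}$, so the group
operation is multiplication. Fix $q,q'\in(0,1/2)$ and put
\begin{equation}
a=1-2q,\qquad b=1-a^2,\qquad c=1-2q',\qquad k=1-c^2.
\end{equation}
On input $x$, Bob receives a bit $y$ of mean $ax$, and Eve receives
\begin{equation}
\ket{\psi_x}=\sqrt{1-q'}\,\ket0+x\sqrt{q'}\,\ket1,\qquad
\langle\psi_+|\psi_-\rangle=c.
\end{equation}
Up to a change of basis, this is the two-parameter channel of \cite{HS}. For
$x\in\{\pm1\}^n$, the symbol $\ket{\psi_x}$ denotes the product vector. We
write $\mathsf X$ and $\mathsf Z$ for the Pauli matrices.

The variable $y/a$ and the observable $\mathsf X/\sqrt k$ are unbiased
estimators of $x$, with variances $\nu_B=b/a^2$ and $\nu_E=c^2/k$. Define
\begin{equation}
\delta:=\frac{\nu_E}{\nu_B}-1,\qquad
\gamma:=a^2-k=1-b-k=bk\delta.
\label{eq:delta}
\end{equation}
If $\delta\le0$, Eve can simulate Bob by measuring $\mathsf X$ and adding
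noise. Throughout Sections~\ref{sec:converse}--\ref{sec:witness} we assume
\begin{equation}
0<\delta\le\frac14,\qquad\text{and we write}\qquad
\Lambda:=\frac{\pi^2}{2\sqrt\delta}.
\label{eq:standing}
\end{equation}
Then $b+k<1$ and $bk\le1/4$, so that
\begin{equation}
\gamma\le\delta/4\le1/16,\qquad \min\{b,k\}\ge\gamma.
\label{eq:gamma_bounds}
\end{equation}

\subsection{Exchangeable encoders}

An encoder of length $n$ consists of a finite random variable $V$ and
conditional input distributions $Q_v$ on $\{\pm1\}^n$. Its rate is
$\frac1n[I(V;B^n)-I(V;E^n)]$. A positive rate is achievable by outer coding
over many blocks \cite{Devetak,CWY,HS}. The supremum of the rate over all
encoders of length $n$ is $C^{(n)}/n$.

\begin{definition}[Exchangeable encoder]
An encoder is \emph{exchangeable} if every $Q_v$ is invariant under
permutations of the $n$ sites. We write $R^{\ex}$ for the supremum of the
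rates of exchangeable encoders of all lengths.
\end{definition}

A covariant pair $(P_1,P_3)$ of \cite{HS} sends $X=VZ$, with independent
$V\sim P_3$ and $Z\sim P_1$. Let $P_3^{\rep}$ be uniform on the two constant
words. If $P_1$ is exchangeable, then $(P_1,P_3^{\rep})$ is an exchangeable
encoder. So is every noisy repetition code, with arbitrary preprocessing of
its logical bit.

\subsection{The Hessian of the entropy difference}

Let $P$ be an input distribution of full support, and let $\dot P$ be a real
function with sum zero. Denote their images under Bob's channel by $P_B$ and
$\dot P_B$, and their images under Eve's channel by $\rho$ and $\dot\rho$.
The vectors $\ket{\psi_x}$ form a basis, so $\rho>0$. Write
$\calF_B(\dot P;P)$ and $\calF_E(\dot P;P)$ for minus the second derivatives
of the two output entropies at $P$ in the direction $\dot P$. Then
\begin{align}
\calF_B&=\sum_yP_B(y)\,\ell(y)^2,\qquad \ell:=\dot P_B/P_B,
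\label{eq:FB}\\
\calF_E&=\int_0^1\max_{O}\Bigl\{2\Re\Tr\dot\rho\,O
-(1-s)\Tr\rho\,O^\dagger O-s\Tr\rho\,OO^\dagger\Bigr\}\,ds,
\label{eq:FE}
\end{align}
where $O$ ranges over all operators. We call $\ell$ Bob's score.
Formula~\eqref{eq:FE} is a standard variational form of the
Bogoliubov--Kubo--Mori metric; see \cite{LR,Hirche} for related
representations. To check it, diagonalize $\rho$ with eigenvalues $p_i$. The
maximum is $\sum_{i,j}|\dot\rho_{ij}|^2/[(1-s)p_j+sp_i]$, and its integral is
the usual expression
$\sum_{i,j}|\dot\rho_{ij}|^2(\log p_i-\log p_j)/(p_i-p_j)$.

Consider an encoder whose input marginal $P$ has full support. Apply Taylor's
formula to the output entropies on each segment from $P$ to $Q_v$. The linear
terms cancel on averaging over $v$, which gives
\begin{equation}
I(V;B^n)-I(V;E^n)=\sum_vP_V(v)\int_0^1(1-t)\,
(\calF_B-\calF_E)\bigl(Q_v-P;\,(1-t)P+tQ_v\bigr)\,dt.
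\label{eq:taylor}
\end{equation}
Full support may be assumed in our converses. Indeed, mixing each $Q_v$ with
a small multiple of the uniform distribution preserves exchangeability and
changes the rate continuously.

\section{The blocklength converse}\label{sec:converse}

\subsection{Polynomial observables}

A \emph{test} is a complex polynomial $T(u,w)$ in the variables
$u_1,w_1,\dots,u_n,w_n$ that is affine in each pair $(u_j,w_j)$. Its
\emph{degree in} a set of sites $A$ is its total degree in the variables
$u_j,w_j$ with $j\in A$. Let $\widehat T$ be the operator on Eve's qubits
obtained from the substitution
\[
u_j\mapsto\mathsf X_j/\sqrt k,\qquad
w_j\mapsto\sqrt{\nu_E}\,\mathsf J_j,\qquad
\mathsf J:=\ket1\!\bra0-\ket0\!\bra1.
\]
For a set of sites $S$, put
$\partial^\pm_S=\prod_{j\in S}(\partial_{u_j}\pm\partial_{w_j})$. Fix $P$ of
full support. For a vector $\nu$ of positive weights, put
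$\nu_S=\prod_{j\in S}\nu_j$ and define
\begin{equation}
M^\pm_\nu(T):=\sum_xP(x)\sum_S\nu_S\,\bigl|\partial^\pm_ST(x,0)\bigr|^2,
\qquad M_{\nu,s}:=(1-s)M^+_\nu+sM^-_\nu.
\label{eq:M_def}
\end{equation}
A scalar subscript stands for a constant weight vector. If $f$ depends only
on $u$, the two forms agree and we write $M_\nu(f)$.

\begin{lemma}[Moments of a test]\label{lem:moments}
Every test satisfies
\[
\bra{\psi_x}\widehat T\ket{\psi_x}=T(x,0),\qquad
\Tr\rho\,\widehat T^\dagger\widehat T=M^+_{\nu_E}(T),\qquad
\Tr\rho\,\widehat T\widehat T^\dagger=M^-_{\nu_E}(T).
\]
The forms $M^\pm_\nu$ are positive definite. Moreover, suppose that $x\sim P$
and that, given $x$, the $u_j$ are independent real random variables with
means $x_j$ and variances $\nu_j$. Then every multilinear $f$ satisfies
$\bbE[f(u)\mid x]=f(x)$ and $\bbE|f(u)|^2=M_\nu(f)$.
\end{lemma}

\begin{proof}
On one site, $\ket{\psi_x^\perp}:=\mathsf J\ket{\psi_x}$ is a unit vector
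orthogonal to $\ket{\psi_x}$, and
$\mathsf X\ket{\psi_x}=x\sqrt k\ket{\psi_x}+c\ket{\psi_x^\perp}$. For
$T=t_0+t_1u+t_2w$ this gives
\[
\widehat T\ket{\psi_x}=(t_0+xt_1)\ket{\psi_x}
+\sqrt{\nu_E}\,(t_1+t_2)\ket{\psi_x^\perp}.
\]
On $n$ sites, the coefficients of $\widehat T\ket{\psi_x}$ in the resulting
orthonormal product basis are therefore $\nu_E^{|S|/2}\partial^+_ST(x,0)$.
Taking the adjoint conjugates the coefficients of $T$ and changes the sign of
$w$. This proves the three identities. Since $\rho>0$ and
$T\mapsto\widehat T$ is injective, the forms $M^\pm_{\nu_E}$ are positive
definite. This property does not depend on the choice of positive weights.
The last assertion follows from the expansion
$f(u)=\sum_S\partial^+_Sf(x)\prod_{j\in S}(u_j-x_j)$, whose terms are
orthogonal given $x$.
\end{proof}

Thus the variables $w_j$ leave all means unchanged, while they can lower one
of the two second moments in \eqref{eq:FE} at the expense of the other. The
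next inequality will measure the gain from this exchange.

\subsection{An uncertainty inequality}

\begin{lemma}\label{lem:uncertainty}
Let $0<\beta\le1/2$, $0<\phi<\pi$ and $K=\pi/(4\sqrt\beta)-1$. Let $F$ be
analytic in $|\Im\tau|<\pi$, with uniform exponential decay on each closed
substrip. Then, for every real $t_0$,
\begin{equation}
\int\Bigl[(1+\beta)\sech^2\frac{t-t_0}2-1\Bigr]|F(t)|^2\,dt
\ \le\ e^{-2\phi K}\sum_\pm\int|F(t\pm i\phi)|^2\,dt.
\label{eq:uncertainty}
\end{equation}
\end{lemma}

\begin{proof}
By translation we may take $t_0=0$. Put $\mu=2\sqrt\beta<\pi/2$, so that
$K>0$ and $\mu\tan(\mu K)=\mu\cot\mu\le1$. Let $g\in H^1(\mathbb R)$.
Expanding $\int_{-K}^K|g'+\mu\tan(\mu\omega)g|^2d\omega\ge0$ and integrating
by parts gives
\[
\int_{-K}^K\bigl(|g'|^2-4\beta|g|^2\bigr)\ \ge\ -|g(K)|^2-|g(-K)|^2
\ \ge\ -\int_{|\omega|>K}\bigl(|g'|^2+|g|^2\bigr).
\]
Let $W(\omega)$ equal $1$ for $|\omega|\le K$ and $2$ otherwise. Since
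$\beta\le1/2$, it follows that
\begin{equation}
\int\Bigl(|g|^2+\frac14|g'|^2\Bigr)\ \ge\ (1+\beta)\int\frac{|g|^2}{W}.
\label{eq:well}
\end{equation}
Take for $g$ the unitary Fourier transform of $F(t)/(1+t^2/4)$. By
Plancherel's theorem, the left side of \eqref{eq:well} equals
\[
I:=\int\frac{|F(t)|^2}{1+t^2/4}\,dt=\int\overline g\,\widehat F.
\]
The Cauchy--Schwarz inequality and \eqref{eq:well} give
$I^2\le(1+\beta)^{-1}I\int W|\widehat F|^2$. Hence
\[
(1+\beta)I\le\int|F|^2+\int_{|\omega|>K}|\widehat F|^2.
\]
Finally, $\sech^2(t/2)\le(1+t^2/4)^{-1}$, and a contour shift shows that
$F(\cdot\pm i\phi)$ has Fourier transform $e^{\mp\phi\omega}\widehat F$. The
last integral is therefore at most the right side of \eqref{eq:uncertainty}.
\end{proof}

\subsection{Statistics of low degree}

For $\delta'>0$, define
\begin{equation}
D_*(\delta'):=10^{-7}\,\delta'^{\,9/2}\exp\frac{\pi^2}{2\sqrt{\delta'}}.
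\label{eq:Dstar}
\end{equation}
The following comparison places no restriction on $n$.

\begin{proposition}[Low-degree comparison]\label{prop:degree}
Let $0<\delta'\le1/3$ and let $A$ be a set of sites. Put
$\nu_j=\nu_E/(1+\delta')$ for $j\in A$ and $\nu_j=\nu_E$ otherwise. Let
$f(u)$ be a real multilinear polynomial whose degree in $A$ is at most
$D_*(\delta')$. Then, for every $P$ of full support and every $\dot P$,
\begin{equation}
\calF_E(\dot P;P)\ \ge\ 2\sum_x\dot P(x)f(x)-M_\nu(f).
\label{eq:degree_bound}
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:FE} and Lemma~\ref{lem:moments}, it suffices to show that
\begin{equation}
\int_0^1\min_{T:\,T(u,0)=f(u)}M_{\nu_E,s}(T)\,ds\ \le\ M_\nu(f).
\label{eq:goal}
\end{equation}
Let $D$ be the degree of $f$ in $A$. If $D=0$, take $T=f$. We therefore
assume $D\ge1$.

\medskip\noindent\textit{Intermediate problems.}
Put $\nu_0=\nu_E/(1+\delta')$ and
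\[
\kappa=\frac{\delta'^{\,3/2}}{10},\qquad
\nu_*=(1-2\kappa)\nu_0,\qquad
1+\beta=\frac{\nu_E}{\nu_*},\qquad
\lambda_r=\nu_*+\frac{\kappa\nu_0|A|}{r}\quad(1\le r\le|A|).
\]
Then $\delta'\le\beta\le\delta'+3\kappa\le1/2$. For $U\subseteq A$, let
$\calT_U$ be the affine space of tests that satisfy $T(u,0)=f(u)$, have
degree at most $D$ in $A$, and contain $w_j$ only for $j\in A\setminus U$.
On these spaces, the terms of \eqref{eq:M_def} with $S\cap A=\emptyset$
depend only on $f$. They contribute equally to both sides of \eqref{eq:goal}.
We write $\calE$ in place of $M$ when these terms are omitted.

Let $\calE^\pm_U$ and $\calE_{U,s}$ denote the forms with weight
$\lambda_{|U|}$ on $U$ and weight $\nu_E$ elsewhere, and put
\[
\Phi(U):=\int_0^1\min_{T\in\calT_U}\calE_{U,s}(T)\,ds.
\]
Every retained term has at least one site in $A$, and
$\lambda_{|A|}=(1-\kappa)\nu_0$. Hence
\begin{equation}
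\Phi(A)\le(1-\kappa)\,\calE_\nu(f).
\label{eq:start}
\end{equation}
We will remove sites from $U$ one at a time. Fix $U$ with $|U|=r\ge1$, and
parametrize $s=e^t/(1+e^t)$ by $t\in\mathbb R$.

\medskip\noindent\textit{Continuation of the minimizer.}
For $\tau=t+iy$ with $|y|<\pi$, let $B_\tau$ be the sesquilinear form
$\calE^+_U+e^\tau\calE^-_U$, linear in its second argument. For
$\alpha,\alpha'\ge0$ we have
\begin{equation}
|\alpha+e^{iy}\alpha'|\ge\cos(y/2)\,(\alpha+\alpha'),
\label{eq:sector}
\end{equation}
so $|B_\tau(T,T)|\ge\cos(y/2)B_t(T,T)$. On the direction space of $\calT_U$
the omitted terms vanish, so $B_t$ is positive definite there by
Lemma~\ref{lem:moments}. Consequently there is a unique $T_\tau\in\calT_U$
such that $B_\tau(H,T_\tau)=0$ for every direction $H$. It is analytic in
$\tau$ by Cramer's rule, and $T_t$ minimizes $\calE_{U,s}$.

As in C\'ea's lemma \cite{Cea}, the choice $H=T_\tau-T_t$ gives
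\[
\cos(y/2)\,B_t(T_\tau,T_\tau)\le|B_\tau(T_\tau,T_\tau)|
=|B_\tau(T_t,T_\tau)|\le\sqrt{B_t(T_t,T_t)\,B_t(T_\tau,T_\tau)}.
\]
Therefore
\begin{equation}
\calE_{U,s}(T_{t+iy})\le\cos^{-2}(y/2)\,\calE_{U,s}(T_t).
\label{eq:cea}
\end{equation}

\medskip\noindent\textit{Redistribution of the weights.}
For $j\in U$, let $\nu^j$ have weight $\nu_*$ at $j$, weight $\lambda_{r-1}$
on $U\setminus\{j\}$, and weight $\nu_E$ elsewhere. We claim that every
$T\in\calT_U$ satisfies
\begin{equation}
\frac1r\sum_{j\in U}\calE_{\nu^j,s}(T)\le\calE_{U,s}(T),\qquad
\sum_{j\in U}\nu_*M_{\nu^j,s}(\partial_{u_j}T)\le D\,\calE_{U,s}(T).
\label{eq:averaging}
\end{equation}
The mean of $\nu^j$ over $U$ is $\lambda_r$ if $r\ge2$, and it is
$\nu_*\le\lambda_1$ if $r=1$. For $S\subseteq U$, the average
$r^{-1}\sum_j\nu^j_S$ is the elementary symmetric mean of order $|S|$ of
these $r$ weights. By Maclaurin's inequality it is at most $\lambda_r^{|S|}$,
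which gives the first bound. Next, $\nu_*M_{\nu^j,s}(\partial_{u_j}T)$ is the
sum of the terms of $\calE_{\nu^j,s}(T)$ whose set of sites contains $j$. For
$j\in S\subseteq U$, the number $\nu^j_S$ is the smallest of those just
averaged, so it too is at most $\lambda_r^{|S|}$. A nonzero term has at most
$D$ sites in $U$ and is counted at most $D$ times. This gives the second
bound.

\medskip\noindent\textit{Removal of one site.}
Fix $j\in U$. Let $\calG$ be the linear space of tests that do not involve
site $j$, have degree at most $D-1$ in $A$, and contain $w_i$ only for
$i\in A\setminus U$. For $T\in\calT_U$ we have
$G:=\partial_{u_j}T\in\calG$. For $H\in\calG$, the test $T+w_jH$ belongs to
$\calT_{U\setminus\{j\}}$. Adding $w_jH$ changes only the terms whose set of
sites contains $j$, so
\begin{multline}
\calE_{U\setminus\{j\},s}(T+w_jH)=\calE_{\nu^j,s}(T)-\nu_*M_{\nu^j,s}(G)\\
+(1+\beta)\nu_*\bigl[(1-s)M^+_{\nu^j}(G+H)+sM^-_{\nu^j}(G-H)\bigr].
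\label{eq:one_site}
\end{multline}
Choose coordinates on $\calG$ in which $M^+_{\nu^j}(G)=\sum_l|G_l|^2$ and
$M^-_{\nu^j}(G)=\sum_le^{-t_l}|G_l|^2$, with $t_l$ real. Minimizing each
coordinate of $H$ separately, we find that the minimum of the bracket in
\eqref{eq:one_site} is
\[
\sum_l\frac{4(1-s)se^{-t_l}}{1-s+se^{-t_l}}\,|G_l|^2
=\sum_l(1-s+se^{-t_l})\sech^2\frac{t-t_l}2\,|G_l|^2.
\]
Now take $T=T_t$, and define on $|\Im\tau|<\pi$ the analytic functions
\[
F_l(\tau):=\Bigl[\frac{e^\tau(1+e^{\tau-t_l})}{(1+e^\tau)^3}\Bigr]^{1/2}
\bigl(\partial_{u_j}T_\tau\bigr)_l .
\]
The bracket has no zero or pole in this strip, and on the real axis it equals
$(1-s+se^{-t_l})\,ds/dt$. Thus \eqref{eq:one_site} yields
\begin{equation}
\Phi(U\setminus\{j\})\le\int_0^1\calE_{\nu^j,s}(T_t)\,ds
+\nu_*\sum_l\int\Bigl[(1+\beta)\sech^2\frac{t-t_l}2-1\Bigr]|F_l(t)|^2\,dt.
\label{eq:step_raw}
\end{equation}
By \eqref{eq:sector},
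\begin{equation}
\sum_l|F_l(t+iy)|^2\le\cos^{-3}(y/2)\,
M_{\nu^j,s}(\partial_{u_j}T_{t+iy})\,\frac{ds}{dt}.
\label{eq:F_bound}
\end{equation}
Together with \eqref{eq:cea}, \eqref{eq:averaging} and
$\calE_{U,s}(T_t)\le\calE_{U,s}(f)$, this shows that $F_l$ has the decay
required in Lemma~\ref{lem:uncertainty}. Apply that lemma to
\eqref{eq:step_raw}, insert \eqref{eq:F_bound} with $y=\pm\phi$, and average
over $j$. Equations \eqref{eq:averaging} and \eqref{eq:cea} then give
\begin{equation}
\min_{j\in U}\Phi(U\setminus\{j\})\le\Bigl(1+\frac{\epsilon D}{r}\Bigr)\Phi(U),
\qquad \epsilon:=\frac{2e^{-2\phi K}}{\cos^5(\phi/2)}.
\label{eq:step}
\end{equation}

\medskip\noindent\textit{Iteration.}
Choose $\phi=\pi(1-\sqrt\beta)$. Then
$\cos(\phi/2)\ge\sqrt\beta\ge\sqrt{\delta'}$. Since
$\delta'^{-1/2}-\beta^{-1/2}\le3\kappa/(2\delta'^{\,3/2})=3/20$, we also have
\[
2\phi K\ge\frac{\pi^2}{2\sqrt\beta}-2\pi-\frac{\pi^2}2
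\ge\frac{\pi^2}{2\sqrt{\delta'}}-12.
\]
It follows that
$\epsilon D\le2e^{12}\,10^{-7}\,\delta'^{\,2}\le\delta'^{\,2}/30$.

Start from $U=A$ and apply \eqref{eq:step} until $U$ is empty or
$\lambda_{|U|}\ge\nu_E$. Each step has $\lambda_r<\nu_E$, that is,
$|A|/r<2+\delta'/\kappa$. The sum of $1/r$ over all steps is therefore at
most $1+\log(2+10\delta'^{-1/2})\le3\delta'^{-1/2}$, and the product of the
factors in \eqref{eq:step} is at most $e^\kappa$. By \eqref{eq:start}, the
final set $U$ satisfies
\[
\Phi(U)\le e^\kappa(1-\kappa)\,\calE_\nu(f)\le\calE_\nu(f).
\]
All its weights are at least $\nu_E$, and the forms increase with the
weights. Restoring the omitted terms proves \eqref{eq:goal}.
\end{proof}

\begin{theorem}[Blocklength converse]\label{thm:blocklength}
Let $0<\delta\le1/4$. If $n\le D_*(\delta)=10^{-7}\delta^{9/2}e^\Lambda$,
then $C^{(n)}=0$.
\end{theorem}

\begin{proof}
Extend Bob's score $\ell$ to a multilinear polynomial and put
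$f(u)=\ell(au)$. Lemma~\ref{lem:moments}, applied with $u=y/a$, gives
\begin{equation}
\sum_x\dot P(x)f(x)=M_{\nu_B}(f)=\calF_B(\dot P;P).
\label{eq:score}
\end{equation}
The degree of $f$ is at most $n$. Proposition~\ref{prop:degree}, with
$\delta'=\delta$ and $A=\{1,\dots,n\}$, therefore gives $\calF_E\ge\calF_B$
for all $P$ and $\dot P$. By \eqref{eq:taylor}, no encoder has a positive
rate.
\end{proof}

\section{The rate of exchangeable encoders}\label{sec:rate}

For an exchangeable encoder, Bob's score depends only on the Hamming weight
of his output. Proposition~\ref{prop:degree} allows arbitrary dependence on
the sites outside $A$. We use those sites to estimate the weight, and expand
the score around the estimate.

\subsection{Approximation of symmetric statistics}

Assume $n\ge8/\delta$. Put $m=\lfloor\delta n/4\rfloor\ge\delta n/8$,
$J=\{1,\dots,m\}$ and $A=\{m+1,\dots,n\}$, and choose the weights
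\begin{equation}
\nu_j=\nu_E=(1+\delta)\nu_B\quad(j\in J),\qquad
\nu_j=(1-\delta)\nu_E=(1-\delta^2)\nu_B\quad(j\in A).
\label{eq:split_weights}
\end{equation}
Their mean is less than $\nu_B$, because
\begin{equation}
\sum_j(\nu_B-\nu_j)=\nu_B\bigl[\delta^2(n-m)-\delta m\bigr]
\ge\tfrac12\nu_B\delta^2n.
\label{eq:slack}
\end{equation}

\begin{lemma}\label{lem:approximation}
Let $P$ be exchangeable and of full support. Let $\ell$ be a real symmetric
multilinear polynomial with $|\ell|\le1$ on $\{\pm1\}^n$, and put
$f(u)=\ell(au)$. Then $M_\nu(f)\le M_{\nu_B}(f)\le1$. For every integer
$D\ge1$, there is a real multilinear polynomial $g$ of degree at most $D$ in
$A$ such that
\begin{equation}
M_\nu(f-g)\le4n\,e^{-2\mu},\qquad \mu:=\frac{b\delta^3D}{1600}.
\label{eq:approximation}
\end{equation}
\end{lemma}

\begin{proof}
By symmetry, $\sum_xP(x)|\partial^+_Sf(x)|^2$ depends only on $|S|$.
Maclaurin's inequality and \eqref{eq:slack} then give
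$M_\nu(f)\le M_{\nu_B}(f)=\bbE\,\ell(y)^2\le1$.

Given $x\sim P$, let the $u_j$ be independent, with values
$\pm\sqrt{1+\nu_j}$ and means $x_j$. By Lemma~\ref{lem:moments}, $M_\nu$ is
the squared $L^2$ norm for these variables. Put $z_j=au_j$. Since
$1-z_j^2=a^2(\nu_B-\nu_j)$ and $a^2\nu_B=b$, we have
\begin{equation}
z_j^2\le\tfrac54,\qquad \sum_j(1-z_j^2)\ge\tfrac12b\delta^2n.
\label{eq:z_bounds}
\end{equation}
The discrete Fourier expansion of $\ell$ in the Hamming weight gives
\[
\ell(z)=\sum_{r=0}^nc_r\,\Pi_{\pi r/(n+1)}(z),\qquad
\Pi_\vartheta(z):=\prod_{j=1}^n(\cos\vartheta+iz_j\sin\vartheta),\qquad
\sum_r|c_r|^2\le1.
\]
Indeed, both sides are multilinear, and
$\Pi_\vartheta(y)=\exp(i\vartheta\sum_jy_j)$ on $\{\pm1\}^n$. It suffices to
approximate each $\Pi_\vartheta$ with mean squared error at most
$2e^{-2\mu}$. Summing with coefficients $c_r$ and taking the real part then
gives a mean squared error of at most $2(n+1)e^{-2\mu}\le4ne^{-2\mu}$.

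If $n\sin^2\vartheta\ge\delta D/400$, we approximate by zero. In this case
\eqref{eq:z_bounds} gives
\[
|\Pi_\vartheta(z)|^2=\prod_j\bigl[1-(1-z_j^2)\sin^2\vartheta\bigr]
\le\exp\bigl(-\tfrac12b\delta^2n\sin^2\vartheta\bigr)\le e^{-2\mu}.
\]

Suppose instead that $n\sin^2\vartheta<\delta D/400$. Put
$\bar z=m^{-1}\sum_{j\in J}z_j$ and $W=\sum_{j\in A}(z_j-\bar z)$. Let
$\Psi(\zeta)$ be the result of replacing $z_j$ by
$\bar z+\zeta(z_j-\bar z)$ in $\Pi_\vartheta$, for each $j\in A$. Our
approximation to $\Psi(1)=\Pi_\vartheta(z)$ is the Taylor polynomial $\Psi_D$
of order $D$ at $\zeta=0$, evaluated at $\zeta=1$. It is multilinear of
degree at most $D$ in the variables of $A$. Its coefficients are functions of
the two-valued variables in $J$, so they can also be written as multilinear
polynomials.

For complex $z'$ we have
$|\cos\vartheta+iz'\sin\vartheta|^2
\le\exp(-\sin2\vartheta\,\Im z'+|z'|^2\sin^2\vartheta)$. On $|\zeta|=2$, the
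arguments of the factors of $\Psi$ have squared modulus at most $32$, and
their imaginary parts sum to $W\Im\zeta$. Cauchy's estimate therefore gives
\begin{equation}
|\Psi(1)-\Psi_D(1)|^2\le4^{-D}\exp\bigl(4|W\sin\vartheta|+32n\sin^2\vartheta\bigr).
\label{eq:cauchy}
\end{equation}
To average this bound, write $z_j=ax_j+e_j$, so that
\[
W=a\Bigl(\sum_{j=1}^nx_j-\frac nm\sum_{j\in J}x_j\Bigr)
+\Bigl(\sum_{j\in A}e_j-\frac{n-m}m\sum_{j\in J}e_j\Bigr).
\]
Given $x$, Hoeffding's lemma bounds the moment generating function of the
second term at $\lambda$ by $\exp(5\lambda^2n^2/(8m))$. Given the weight of
$x$, the bits in $J$ are a sample without replacement. The moment generating
function of their sum is at most that for sampling with replacement
\cite[Theorem~4]{Hoeffding}, so the first term contributes at most
$\exp(\lambda^2n^2/(2m))$. Thus
$\bbE e^{\lambda W}\le\exp(9\lambda^2n/\delta)$ for all real $\lambda$. The
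expectation of \eqref{eq:cauchy} is consequently at most
\[
2\cdot4^{-D}\exp\bigl(152\,n\sin^2\vartheta/\delta\bigr)
\le2\cdot4^{-D}e^{0.38D}\le2e^{-D}\le2e^{-2\mu}.\qedhere
\]
\end{proof}

\subsection{A bound uniform in the blocklength}

\begin{theorem}[Rate converse for exchangeable encoders]\label{thm:rate}
For $0<\delta\le1/4$,
\begin{equation}
R^{\ex}\le8\exp\bigl(-10^{-12}\,b\,\delta^{15/2}e^\Lambda\bigr).
\label{eq:rate_converse}
\end{equation}
\end{theorem}

\begin{proof}
Write $D_*=D_*(\delta)$, so that the right side is
$8\exp(-10^{-5}b\delta^3D_*)$. If $D_*<8/\delta$, this exceeds the trivial
bound $\log2$. By Theorem~\ref{thm:blocklength}, we may thus assume
$n>D_*\ge8/\delta\ge32$. The weights \eqref{eq:split_weights} are those of
Proposition~\ref{prop:degree} for $\delta'=\delta/(1-\delta)\le1/3$. Since
$\delta'^{-1/2}\ge\delta^{-1/2}-1/2$, we have $D_*(\delta')\ge D_*/12$. Take
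$D=\lfloor D_*/12\rfloor\ge D_*/20$, and let $\mu$ be as in
\eqref{eq:approximation}.

First suppose that $P$ and $\dot P$ are permutation invariant and that
$|\dot P|\le P$. Bob's score is then symmetric and bounded by one. Let $f$
and $g$ be as in Lemma~\ref{lem:approximation}, and put
$\varepsilon=2\sqrt n\,e^{-\mu}$. That lemma and \eqref{eq:score} give
\[
\sum_x\dot P(x)g(x)\ge\calF_B-\varepsilon,\qquad
M_\nu(g)\le\calF_B+2\varepsilon+\varepsilon^2.
\]
For the first inequality we used $|\dot P|\le P$ and the term $S=\emptyset$
of $M_\nu(f-g)$. Proposition~\ref{prop:degree}, applied to $g$, yields
\begin{equation}
\calF_B-\calF_E\le4\varepsilon+\varepsilon^2\le12n\,e^{-\mu}.
\label{eq:additive}
\end{equation}

Now consider an exchangeable encoder with input marginal $P$. Put
$P_{v,t}=(1-t)P+tQ_v$ and $t_0=e^{-\mu/3}$. For $t_0\le t\le1-t_0$ we have
$t_0|Q_v-P|\le P_{v,t}$. By \eqref{eq:additive} and homogeneity, these values
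of $t$ contribute at most $6ne^{-\mu}/t_0^2=6nt_0$ to \eqref{eq:taylor}.

For the remaining values of $t$, we use $\calF_E\ge0$ and
$P_{v,t}\ge(1-t)P$. Let $Y\in\{0,\dots,n\}$ be the Hamming weight of Bob's
output. Then
\[
\sum_vP_V(v)(1-t)\,\calF_B(Q_v-P;P_{v,t})
\le\sum_{r=0}^n\sum_v\frac{P_V(v)\Pr[Y=r\mid v]^2}{\Pr[Y=r]}-1\le n.
\]
These values form a set of length at most $2t_0$, so they contribute at most
$2nt_0$. The rate is therefore at most $8e^{-\mu/3}$, and
$\mu/3\ge b\delta^3D_*/96000$.
\end{proof}

\section{An explicit covariant encoder}\label{sec:witness}

The three-use noise found in \cite{HS} is a mixture of two product
distributions. We use a mixture of $n+1$ of them. For $j=0,\dots,n$, put
\begin{equation}
\xi_j=\frac jn,\qquad
\pi_j=\frac1\calZ\,\bigl(1-a^2\tanh^2\xi_j\bigr)^{-n/2},
\label{eq:levels}
\end{equation}
where $\calZ$ normalizes the $\pi_j$. For each block, Alice privately draws
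$j$ with probability $\pi_j$. She repeats a uniform bit $V$ and flips each
copy independently with probability $1/(1+e^{2\xi_j})$. This is the covariant
pair $(P_1,P_3^{\rep})$ with
\begin{equation}
P_1(z)=\sum_{j=0}^n\pi_j\prod_{i=1}^n\frac{e^{\xi_jz_i}}{2\cosh\xi_j}.
\label{eq:P1}
\end{equation}
The weights make every level contribute equally to the Chernoff bound on
Bob's error.

\begin{theorem}[Repetition with a random flip probability]\label{thm:witness}
Let $0<\delta\le1/4$ and $n\ge\gamma^{-16}e^\Lambda$. Then the pair
$(P_1,P_3^{\rep})$ defined by \eqref{eq:P1} has rate at least $e^{-n/2}$.
\end{theorem}

If Eve's error were comparable to Bob's, she would have to match his error
exponent at every level with a single measurement. The next lemma rules this
out.

\subsection{A bound for subharmonic functions}

\begin{lemma}\label{lem:hardy}
Let $\calL$ be subharmonic on $\mathbb C$. Suppose that, for
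$\zeta=\xi+i\theta$ with $|\zeta|\le1$,
\begin{align}
\calL(\zeta)&\le\xi^2-c^2\theta^2+|\zeta|^4,\label{eq:obstacle_E}\\
\calL(\zeta)&\le b\xi^2+|\zeta|^4\qquad\text{if }\xi\ge0.\label{eq:obstacle_B}
\end{align}
Then some real $\xi_*$ satisfies
$\calL(\xi_*)+\xi_*^2\le-\gamma^{11}e^{-\Lambda}/600$.
\end{lemma}

\begin{proof}
We map a strip analytically into the unit disc, and use one hypothesis on
each boundary line. Put
\[
h=\frac\pi2,\qquad \lambda=\frac b{b+k},\qquad
L=\frac{\pi^2}4\bigl(\delta^{-1/2}+1\bigr)\le\frac2\delta\le\frac1{2\gamma}.
\]
Let $\chi(t)=\cos(\pi t/(2L))$ for $|t|\le L$, and let $\chi(t)=0$ otherwise.
Define
\[
G(\tau)=\frac1\pi\int\frac{\chi(t')\,dt'}{\cosh(\tau-t')}\quad(|\Im\tau|<h),
\qquad F(\tau)=G(\tau-i\lambda h).
\]
The function $F$ is analytic near the closed strip $0\le\Im\tau\le h$. It is
real on the imaginary axis because $\chi$ is even. For $|y|<h$ we have
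$\Re\sech(t+iy)>0$ and $|\cosh(t+iy)|\ge\cosh t\cos y$. For
$-\lambda h\le y\le(1-\lambda)h$, we also have
$\cos y\ge\min\{\lambda,1-\lambda\}\ge\gamma$ by \eqref{eq:gamma_bounds}.
Hence, on the closed strip,
\begin{equation}
\Re F>0,\qquad |F(t+iy)|\le G(t)/\gamma.
\label{eq:F_properties}
\end{equation}
Since $\pi^{-1}\sech$ is a probability density and
$\cosh t\le e^{|t'|}\cosh(t-t')$, on the real axis we have
\begin{equation}
0<G\le1,\qquad \int G^2\le\int\chi^2=L,\qquad G(t)\cosh t\le e^L.
\label{eq:G_properties}
\end{equation}

\medskip\noindent\textit{The quadratic part.}
Consider
\[
Q:=\int\Bigl[(\Im F(t))^2-c^2(\Re F(t))^2+b\,(\Re F(t+ih))^2\Bigr]dt.
\]
We have $\widehat G(\omega)=\widehat\chi(\omega)\sech(h\omega)$. The real and
imaginary parts of $G(\cdot+iy)$ have Fourier transforms of moduli
$\cosh(y\omega)|\widehat G|$ and $|\sinh(y\omega)\widehat G|$. Using
$b-c^2=-\gamma$, we obtain
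\[
Q=\int\frac{-\gamma+k\sinh^2(\lambda h\omega)+b\sinh^2((1-\lambda)h\omega)}
{\cosh^2(h\omega)}\,|\widehat\chi(\omega)|^2\,d\omega.
\]
Now $\sinh^2(\alpha x)\le\alpha^2\sinh^2x$ for $0\le\alpha\le1$, and
\[
k\lambda^2+b(1-\lambda)^2=\frac{bk}{b+k}=\frac{\gamma}{\delta(1-\gamma)}
\le\gamma\Bigl(\frac1\delta+\frac13\Bigr).
\]
The multiplier of $|\widehat\chi|^2$ is thus at most
$-\gamma+\gamma(\delta^{-1}+4/3)\tanh^2(h\omega)$. Since $\tanh^2x\le x^2$
and $h^2\int\chi'^2=L\delta/(1+\sqrt\delta)^2$, it follows that
\begin{equation}
Q\le-\gamma L\Bigl[1-\frac{1+4\delta/3}{(1+\sqrt\delta)^2}\Bigr]
=-\gamma\,\frac{\pi^2}4\,\frac{2-\sqrt\delta/3}{1+\sqrt\delta}\le-3\gamma.
\label{eq:Q_negative}
\end{equation}

\medskip\noindent\textit{The analytic map.}
Put $\eta=\gamma^3e^{-L}$, $\sigma=\gamma^4$ and
\[
\zeta(\tau)=-i\eta\sinh(\tau)F(\tau),\qquad
\xi_*=\zeta(i\sigma)=\eta\sin\sigma\,F(i\sigma).
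\]
By \eqref{eq:F_properties} and \eqref{eq:G_properties}, we have
$|\zeta|\le\gamma^2$ on the strip, and $\xi_*$ is real with
$\xi_*^2\le\eta^2\gamma^6$. On the upper line,
$\zeta(t+ih)=\eta\cosh t\,F(t+ih)$ has positive real part. Apply
\eqref{eq:obstacle_E} on the lower line and \eqref{eq:obstacle_B} on the
upper line. This gives $\calL(\zeta(t))\le\eta^2q_0(t)\sinh^2t$ and
$\calL(\zeta(t+ih))\le\eta^2q_1(t)\cosh^2t$, where
\begin{align*}
q_0(t)&=(\Im F(t))^2-c^2(\Re F(t))^2+\gamma^4|F(t)|^2,\\
q_1(t)&=b\,(\Re F(t+ih))^2+\gamma^4|F(t+ih)|^2.
\end{align*}
These functions satisfy $|q_0|,|q_1|\le2\gamma^{-2}$ and
$\int(q_0+q_1)\le Q+2\gamma^2L\le-2\gamma$.

The function $\calL\circ\zeta$ is subharmonic and bounded above on the strip,
so it is bounded by the Poisson integral of its boundary majorants. At the
point $i\sigma$ this reads
\[
\calL(\xi_*)\le\eta^2\,\frac{\sin2\sigma}{2\pi}\int\Bigl[
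\frac{\sinh^2t}{\sinh^2t+\sin^2\sigma}\,q_0(t)
+\frac{\cosh^2t}{\cosh^2t-\sin^2\sigma}\,q_1(t)\Bigr]dt.
\]
The two fractions differ from $1$ by at most $\pi\sin\sigma$ and
$2\tan^2\sigma$ in $L^1$ norm, and these bounds sum to less than $4\sigma$.
The integral is therefore at most $-2\gamma+8\gamma^2\le-3\gamma/2$. As
$\sin(2\sigma)/(2\pi)\ge\sigma/4$, we conclude that
\[
\calL(\xi_*)+\xi_*^2\le\eta^2\Bigl(-\frac38\gamma^5+\gamma^6\Bigr)
\le-\frac14\gamma^{11}e^{-2L}.
\]
Finally, $2L=\Lambda+\pi^2/2$ and $4e^{\pi^2/2}<600$.
\end{proof}

\subsection{Comparison of the two equivocations}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
At level $j$, the Chernoff bound shows that Bob's majority vote errs with
probability at most $(1-a^2\tanh^2\xi_j)^{n/2}$. His total error is thus at
most $e_B:=(n+1)/\calZ$. Since
$1\le(1-a^2\tanh^2\xi_j)^{-1/2}\le\cosh1\le e^{1/2}$, we have
$e^{-n/2}\le e_B\le1$. The binary entropy of $x$ is at most $x\log(e/x)$,
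which increases on $(0,1]$. Fano's inequality therefore gives
\begin{equation}
H(V|B^n)\le e_B\log(e/e_B)\le(1+n/2)\,e_B.
\label{eq:bob_equivocation}
\end{equation}
Let $e_E$ be Eve's minimum error probability for $V$. The conditional entropy
is at least the conditional min-entropy, which equals $-\log(1-e_E)$
\cite{KRS,Tomamichel}. Hence $H(V|E^n)\ge e_E$. We will show that
$e_E\ge2ne_B$. With \eqref{eq:bob_equivocation}, this gives
$H(V|E^n)-H(V|B^n)\ge ne_B\ge ne^{-n/2}$, as required.

Suppose that $e_E<2ne_B$. Let $\Gamma_0$ be the effect for the guess $-1$ in
an optimal measurement, and put
$\Gamma=\frac12(\Gamma_0+I-\mathsf Z^{\otimes n}\Gamma_0\mathsf Z^{\otimes n})$.
Then $0\le\Gamma\le I$. By covariance, $e_E$ is the expectation of $\Gamma$
in Eve's state for $V=+1$. Define the entire function
\[
g(\zeta):=\Tr\Gamma\,\Omega_\zeta^{\otimes n},\qquad
\Omega_\zeta:=\tfrac12\bigl(e^\zeta\ket{\psi_+}\!\bra{\psi_+}
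+e^{-\zeta}\ket{\psi_-}\!\bra{\psi_-}\bigr).
\]
It has the form $\sum_{r=-n}^ng_re^{r\zeta}$ with $g_r\ge0$. Also
$g(0)=1/2$, because $\Omega_0$ commutes with $\mathsf Z$.

At level $j$, Eve's state for $V=+1$ is
$(\Omega_{\xi_j}/\cosh\xi_j)^{\otimes n}$. Thus
\[
e_E=\frac1\calZ\sum_{j=0}^ng(\xi_j)\,(1+b\sinh^2\xi_j)^{-n/2},
\]
and by our assumption each summand is at most $2n(n+1)$. Positivity of the
coefficients gives $|g(\xi+i\theta)|\le g(\xi)\le e\,g(\xi_j)$ for
$\xi_j\le\xi\le\xi_j+1/n$. Consequently
\begin{equation}
|g(\xi+i\theta)|\le11n^2\,(1+b\sinh^2\xi)^{n/2}\qquad(0\le\xi\le1).
\label{eq:g_B}
\end{equation}
A $2\times2$ matrix satisfies
$\|\Omega\|_1^2=\Tr\Omega^\dagger\Omega+2|\det\Omega|$. Here
$\Tr\Omega_\zeta^\dagger\Omega_\zeta=\frac12(\cosh2\xi+c^2\cos2\theta)$ and
$\det\Omega_\zeta=k/4$. So, for all $\zeta=\xi+i\theta$,
\begin{equation}
|g(\zeta)|\le\|\Omega_\zeta\|_1^n=(1+\sinh^2\xi-c^2\sin^2\theta)^{n/2}.
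\label{eq:g_E}
\end{equation}
In the unit disc, $\sinh^2\xi\le\xi^2+\xi^4$ and
$\sin^2\theta\ge\theta^2-\theta^4$. By \eqref{eq:g_B} and \eqref{eq:g_E}, the
subharmonic function $\calL=\frac2n\log[|g|/(11n^2)]$ therefore satisfies the
hypotheses of Lemma~\ref{lem:hardy}.

For real $\xi$, the Cauchy--Schwarz inequality gives
$g(\xi)g(-\xi)\ge g(0)^2=1/4$, while
$g(-\xi)\le\cosh^n\xi\le e^{n\xi^2/2}$. Thus
$\calL(\xi)+\xi^2\ge-\frac2n\log(44n^2)$. Comparison with
Lemma~\ref{lem:hardy} yields
\begin{equation}
\frac n{\log(44n^2)}\le1200\,\gamma^{-11}e^\Lambda.
\label{eq:contradiction}
\end{equation}
The left side increases with $n$. At $n=\gamma^{-16}e^\Lambda$, the bounds
\eqref{eq:gamma_bounds} give
$\log(44n^2)=\log44+32\log(1/\gamma)+2\Lambda\le8/\gamma$. The left side is
then at least $\gamma^{-15}e^\Lambda/8\ge8192\,\gamma^{-11}e^\Lambda$, which
contradicts \eqref{eq:contradiction}.
\end{proof}

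\begin{corollary}[Sharp exponents]\label{cor:sharp}
Both estimates in \eqref{eq:intro_formula} hold, with absolute constants, for
all $q,q'\in(0,1/2)$ such that $0<\delta\le1/4$.
\end{corollary}

\begin{proof}
Put $n_0=\lceil\gamma^{-16}e^\Lambda\rceil$.
Theorems~\ref{thm:blocklength} and~\ref{thm:witness} give
$D_*(\delta)<N\le n_0$ and $\log(1/R^{\ex})\le n_0/2$. Put
$x=10^{-12}b\delta^{15/2}e^\Lambda$. Theorem~\ref{thm:rate} and the trivial
bound $R^{\ex}\le\log2$ give
$\log(1/R^{\ex})\ge\max\{x-\log8,\,0.36\}\ge x/7$. Take logarithms and use
$b,\delta\ge\gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Finite-block thresholds on the Tikku--Berta--Renes line}

Let $q=q'=p$. Then
\begin{equation}
1+\delta=\Bigl[\frac{(1-2p)^2}{4p(1-p)}\Bigr]^2,\qquad
\delta=16\sqrt2\,(p_*-p)+O\bigl((p_*-p)^2\bigr),
\label{eq:line}
\end{equation}
and \eqref{eq:standing} holds for $0.1368\le p<p_*$. Let $p_n$ be the
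supremum of the $p\in(0,1/2)$ with $C^{(n)}>0$. Let $\tilde p_n\le p_n$ be
the corresponding threshold for the pairs $(P_1,P_3^{\rep})$ with
exchangeable $P_1$.

\begin{corollary}[The $n$-use threshold]\label{cor:threshold}
As $n\to\infty$, both $p_n$ and $\tilde p_n$ have the expansion
\begin{equation}
p_*-\frac{\pi^4}{64\sqrt2\,\log^2n}
\Bigl[1+O\Bigl(\frac{\log\log n}{\log n}\Bigr)\Bigr].
\end{equation}
\end{corollary}

\begin{proof}
As $p\uparrow p_*$, both $\gamma$ and $\delta$ are of order $\Lambda^{-2}$.
For large $n$, Theorem~\ref{thm:witness} therefore gives a positive rate at
the parameter with $\Lambda=\log n-33\log\log n$.
Theorem~\ref{thm:blocklength} gives $C^{(n)}=0$ whenever
$\Lambda\ge\log n+10\log\log n$, and $C^{(n)}=0$ for $p\ge p_*$ because Eve
can simulate Bob. Finally, \eqref{eq:line} shows that
$p_*-p=\pi^4[1+O(\Lambda^{-2})]/(64\sqrt2\,\Lambda^2)$.
\end{proof}

The converse also gives explicit numbers. At $p=0.146$, no encoder of length
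at most $10^5$ has a positive rate. At $p=0.1464$, the same holds up to
length $10^{45}$. Both channels have positive capacity by
Theorem~\ref{thm:witness}. Our bounds do not apply on the interval
$[0.121,0.125]$ studied numerically in \cite{HS}, where $\delta>1/4$.

\subsection{Phase-shift keying with a fixed measurement}

Suppose that Bob receives the coherent states $\ket{\pm\alpha}$ and applies
the Helstrom measurement to each symbol, while Eve keeps $\ket{\pm\alpha'}$.
For nonzero amplitudes this is a hybrid channel \cite{HS}, with
$b=e^{-4|\alpha|^2}$ and $c^2=e^{-4|\alpha'|^2}$. Therefore
\begin{equation}
1+\delta=\frac{e^{4|\alpha|^2}-1}{e^{4|\alpha'|^2}-1}.
\end{equation}
If Bob keeps his quantum output, one use has positive private information
whenever $|\alpha|>|\alpha'|$. With the fixed measurement,
Corollary~\ref{cor:sharp} shows that the necessary preprocessing length is
$\exp[(1+o(1))\pi^2/(2\sqrt\delta)]$ as $|\alpha|$ decreases to a fixed
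$|\alpha'|$.

\section{Conclusion}\label{sec:conclusion}

Near the boundary at which Eve can simulate Bob, repetition with exchangeable
noise gives positive private information at nearly the smallest possible
blocklength. No other encoder improves the leading term of the $n$-use
threshold gap. The best rate of exchangeable preprocessing, however, is
doubly exponentially small in $1/\sqrt\delta$, even when the blocklength is
unrestricted. The constant $\pi^2/2$ governs both quantities, through the
degree that Bob's statistic needs before it can outperform Eve.

We have not determined the private capacity near the boundary. In particular,
Theorem~\ref{thm:rate} does not cover concatenated preprocessing, which is in
general not exchangeable. Other questions concern the polynomial factors in
our bounds, the threshold of noise with a fixed number of flip levels, and
the extension of the low-degree comparison to larger input alphabets.

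\end{document}
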